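\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Val}{\mathrm{Val}}

\title{Fitting noisy tree structured Gaussian Graphical Models\\ to arbitrary covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a tree structured Gaussian graphical model observed through independent noise of unknown variances. From the exact noisy covariance matrix, the tree can be recovered up to a small equivalence class. Suppose instead that the matrix is also perturbed off the diagonal, by sampling, by correlated noise, or because the model is wrong. We ask: can we efficiently find a tree model that fits almost as well as the best one? We show that we can, within the class of latent tree models, which contains every noisy tree. For the largest entrywise error of a correlation matrix, we give an $\mathcal{O}(n^3)$ algorithm with a constant approximation factor. For least squares, and for every other $\ell_p$ error, we obtain a polylogarithmic factor. Neither result assumes anything about the tree, the edge strengths or the noise. It follows that $\mathcal{O}(\epsilon^{-2}\log n)$ samples always suffice to learn a tree model that matches all correlations to within $\epsilon$. Finally, for inputs of bounded condition number, we approximate the smallest Kullback--Leibler divergence to a latent tree within a polylogarithmic factor.
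\end{abstract}

\section{Introduction}
Tree structured models are widely used largely because they can be fitted to any data. Whatever covariance matrix it is given, the Chow-Liu algorithm \cite{chowliu} returns the most likely tree. The data need not come from a tree, and the edges need not be strong enough to be identified.

Noise takes this property away. Katiyar, Hoffmann and Caramanis \cite{khc} study a covariance matrix $\Sigma^*+D^*$, where $\Sigma^*$ is tree structured and $D^*$ is an unknown non-negative diagonal matrix. They show that Chow-Liu can fail on it, and they recover the tree up to exchanges of leaves with their neighbors. Their algorithm tests exact equalities between ratios of entries, so it needs the off-diagonal entries to be exact. They raise the question of treating diagonal and off-diagonal corruption together.

We ask: is there an algorithm for noisy trees that, like Chow-Liu, accepts an arbitrary matrix and returns a tree model that is provably competitive with the best one?

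{\bf Contributions of this paper}. We prove the following for latent tree models, that is, tree models in which some nodes may be unobserved.
\begin{itemize}
\setlength\itemsep{0em}
\item A constant factor for the largest error (Theorem \ref{thm:max}): If some latent tree correlation matrix matches every entry of the input to within $\epsilon$, we find one that matches every entry to within $\mathcal{O}(\epsilon)$, in time $\mathcal{O}(n^3)$.
\item Learning from samples, with no assumption on the parameters:
\begin{itemize}
\item (Corollary \ref{cor:gauss}) For Gaussian models, $\mathcal{O}(\epsilon^{-2}\log n)$ samples suffice, even if an $\epsilon$ fraction of them is adversarial.
\item (Corollary \ref{cor:ising}) For Ising trees with unknown flip probabilities, the same number suffices for all marginals of bounded size.
\end{itemize}
\item A polylogarithmic factor for the total error (Theorem \ref{thm:lp}): For every symmetric matrix and every $p\ge1$, we find a latent tree covariance matrix whose $\ell_p$ error is within a factor $\log^{\mathcal{O}(1)}n$ of the optimum.
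\item Approximate maximum likelihood (Theorem \ref{thm:kl}): The same holds for the Kullback--Leibler divergence when the input has bounded condition number.
\end{itemize}
Our outputs may use unobserved nodes even when the best fit needs none, and the factor in Theorem \ref{thm:kl} depends on the condition number. We leave open whether these two limitations can be removed.

\subsection*{Related Work}
The result of \cite{khc} has been extended to Ising models \cite{ksc}, to vector valued nodes \cite{zhangtan} and to the block structure of general graphs \cite{zahin}. In \cite{cgz}, its equivalence class is identified with a latent tree. The finite sample guarantees in \cite{ksc,sga,zhangtan}, and those for latent trees in \cite{choi}, assume that the model is correct and that edge correlations are bounded away from $0$ and $1$. In \cite{dmr}, the well resolved part of a phylogeny is recovered without such bounds.

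Learning a tree in order to match low order marginals was proposed in \cite{bk}. The closest result to Theorem \ref{thm:max} is Chow-Liu++ \cite{clpp}, which achieves a constant factor against fully observed, noiseless trees. With latent nodes, assumption-free algorithms for binary models are given in \cite{cgg,choo}. They take polynomially many samples, the better bound being $\mathcal{O}(n^{14}\epsilon^{-6}\log n)$ for total variation error $\epsilon$ \cite{choo}.

A separate literature fits tree metrics to \emph{distances}. There, a factor $3$ is known for $\ell_\infty$, where factors below $9/8$ are NP-hard \cite{agarwala}. A polylogarithmic factor is known for $\ell_p$ \cite{ac}, and a constant for $\ell_1$ \cite{cdkpt}. The logarithm turns tree correlations into tree distances, but it magnifies the errors in small correlations without limit, so these guarantees do not transfer (Section \ref{sec:ex}). We know of no earlier approximation algorithm with a constant or polylogarithmic factor that fits a latent tree of unknown topology to a covariance matrix.

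We use several known tools. These are the Farris transform, as applied in \cite{agarwala}; the minimal ultrametric above given bounds \cite{fkw}; a linear program with one metric per level \cite{ac}; spreading constraints and region growing \cite{enrs,gvy}; heavy tailed random rescaling \cite{ako}; and recursion on pieces with two boundary points \cite{toptrees}. What is new is a way of changing the root of the Farris transform from piece to piece under which errors are not multiplied.

\section{Problem Statement}
Take a forest with non-negative edge lengths. Let $d$ be its path distance, with $d=\infty$ between components. The unit variance Gaussian Markov process $X$ with correlation $e^{-\text{length}}$ on each edge has $\mathbb{E}[X_xX_{x'}]=e^{-d(x,x')}$.

\begin{definition}
The set $\M$ of \textbf{latent tree covariance matrices} consists of the matrices
\begin{equation}\label{eq:model}
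\Sigma_{ij}=\sigma_i\sigma_j\,e^{-d(x_i,x_j)},\qquad i,j\in[n],
\end{equation}
where $x_1,\dots,x_n$ are nodes of such a forest and $\sigma_i\in\mathbb{R}$. This is the covariance of $Y_i=\sigma_iX_{x_i}$. If all $\sigma_i\ge0$, we call $\Sigma$ a \textbf{tree matrix}.
\end{definition}

Tree matrices are closed under principal submatrices, direct sums and positive rescaling of variables. They are also closed under increasing a diagonal entry, which moves $x_i$ to a new pendant node. In particular every noisy tree covariance $\Sigma^*+D^*$ lies in $\M$. A forest representing a given member of $\M$ can be read off by exact tree metric reconstruction \cite{zwiernik}, so our algorithms only output the matrix.

The input is a symmetric $n\times n$ matrix $M$, with $n\ge2$. We want $\hat\Sigma\in\M$ whose error is comparable to
\[
\OPT_p=\inf_{\Sigma\in\M}\|M-\Sigma\|_p .
\]
If $M=\Sigma^*+D^*+E$, where $E$ is any off-diagonal corruption, then $\OPT_p\le\|E\|_p$ whatever the size of $D^*$.

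\subsection*{Notation}
For vectors and matrices, $\|\cdot\|_p$ is the entrywise norm, so $\|\cdot\|_2$ is the Frobenius norm. The operations $|\cdot|$ and $(\cdot)_+=\max(\cdot,0)$ act entrywise, and $a_S$ is the restriction of a vector $a$ to $S$. A correlation matrix is a covariance matrix with unit diagonal. A symmetric matrix $U\ge0$ is \emph{ultrametric} if $U_{ij}\ge\min(U_{ik},U_{kj})$ for all $i,j,k$, not necessarily distinct. The letter $C$ denotes constants that depend at most on $p$.

\section{Approximation Results}
\subsection{Approximation Results for the Largest Error}
\begin{theorem}\label{thm:max}
(Constant Factor for the Largest Error) Suppose we are given $M$ and $\epsilon\in(0,1/2]$ such that $\|M-\Sigma\|_\infty\le\epsilon$ for some correlation matrix $\Sigma\in\M$. In $\mathcal{O}(n^3)$ operations we can find a correlation matrix $\hat\Sigma\in\M$ with $\|\hat\Sigma-\Sigma\|_\infty\le604\,\epsilon$.
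\end{theorem}
If $\epsilon$ is unknown, we try $1/2,1/4,\dots$ down to the desired accuracy and keep the output closest to $M$.

\textit{Proof Outline.} Dividing $\Sigma_{ij}$ by $\Sigma_{ui}\Sigma_{uj}$, for a pivot $u$, gives an ultrametric, which is easy to fit. The division is reliable only in the region of the tree where no variable carries a much stronger signal than $u$. We therefore fit only that region, and treat each subtree beyond it recursively with a new pivot. The pivot is changed only when the new one is stronger by a constant factor. As a result, an error made deep in the recursion is halved each time it is passed up. The full proof is in Appendix \ref{app:max}.

\begin{corollary}\label{cor:gauss}
Let $Y$ be a centered Gaussian vector whose correlation matrix is entrywise within $\epsilon$ of a correlation matrix $\Sigma\in\M$. Take $C\epsilon^{-2}\log(n/\beta)$ samples, of which an adversary replaces an $\epsilon$ fraction. With probability $1-\beta$ we can find a correlation matrix $\hat\Sigma\in\M$ with $\|\hat\Sigma-\Sigma\|_\infty=\mathcal{O}(\epsilon)$. Its forest separates $\{i,j\}$ from $\{k,l\}$ whenever $|\Sigma_{ij}\Sigma_{kl}|-|\Sigma_{ik}\Sigma_{jl}|>C\epsilon$.
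\end{corollary}
\begin{proof}
The correlation of $Y_i$ and $Y_j$ equals $\sin(\frac\pi2\mathbb{E}\,\mathrm{sign}(Y_iY_j))$. By Hoeffding's inequality all these expectations are estimated to within $\epsilon$, and the adversary moves each estimate by at most $2\epsilon$. Apply Theorem \ref{thm:max}. For the last claim, the gap gives $|\hat\Sigma_{ij}\hat\Sigma_{kl}|>|\hat\Sigma_{ik}\hat\Sigma_{jl}|$. By Equation \eqref{eq:model}, this forces the paths from $x_i$ to $x_j$ and from $x_k$ to $x_l$ to be disjoint.
\end{proof}
This sample size is optimal up to a constant. By Fano's inequality it is needed even to locate one edge of correlation $C\epsilon$ among otherwise independent variables.

\begin{corollary}\label{cor:ising}
Consider a zero-field tree Ising model, $n$ of whose spins are observed after independent flips with unknown probabilities. From $\mathcal{O}(k^{12}\epsilon^{-2}\log(n/\beta))$ samples we can find, in polynomial time and with probability $1-\beta$, a latent tree Ising model that is within total variation distance $\epsilon$ of the observed distribution on every set of $k$ spins.
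\end{corollary}
\begin{proof}
The correlation matrices of zero-field latent tree Ising models are exactly the correlation matrices in $\M$. Theorem 1 of \cite{choo} states that two such models on $k$ leaves, whose correlations differ by at most $\epsilon'$, are at total variation distance $\mathcal{O}(Dk^5\epsilon')$. Here $D\le k$ is the smaller diameter of their binary trees. Apply Theorem \ref{thm:max} to the empirical correlations, with accuracy $\epsilon/(Ck^6)$.
\end{proof}
Even for $k=n$, this improves the bound of \cite{choo} in both $n$ and $\epsilon$.

\subsection{Approximation Results for the Total Error}
\begin{theorem}\label{thm:lp}
(Polylogarithmic Factor for the Total Error) Fix $p\in[1,\infty)$. Let $M$ be any symmetric matrix, scaled so that $\|M\|_\infty\le1$, and let $\eta\in(0,1)$. A randomized algorithm running in time $\mathrm{poly}(n,1/\eta)$ outputs $\hat\Sigma\in\M$ such that, with probability at least $1/2$,
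\[
\|M-\hat\Sigma\|_p\le C(\log n)^{5+7/p}\,\OPT_p+\eta .
\]
\end{theorem}
The probability can be amplified by repeating and keeping the best output.

\textit{Proof Outline.} We no longer know how large the error in a given entry is, and a deep recursion could pay for the same error many times. We therefore use a balanced recursion. Each step partitions the variables and predicts the entries between different parts by
\begin{equation}\label{eq:F}
F_{ij}=\min(h_i,h_j)\,a_ia_j .
\end{equation}
Here $a$ is a multiple of one column of the data, and the \emph{heights} $h_i\ge0$ are constant on parts. This is the form taken by the covariances between subtrees that hang from a path. The vector $b_i=h_ia_i$ measures how much an error in $a$ is amplified in $F$. The proof has 3 parts:
\begin{enumerate}[(i)]
\setlength\itemsep{0em}
\item After the columns are rescaled at random, some column admits a balanced partition that has small error and bounded $\|b\|_p$.
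\item A linear program finds one that is almost as good.
\item When the recursive solutions are joined, the errors from different depths add up and are not multiplied.
\end{enumerate}
Part (iii) is the delicate one, since losing a constant factor at each depth would give a power of $n$. The details are in Appendix \ref{app:lp}.

\medskip
Write $\KL(M\|\Sigma)$ for the Kullback--Leibler divergence from $\mathcal{N}(0,M)$ to $\mathcal{N}(0,\Sigma)$. When $M$ is a sample covariance, this is the log likelihood per sample that $\Sigma$ loses against the unrestricted model. It is the quantity that Chow-Liu minimizes over noiseless trees.

\begin{theorem}\label{thm:kl}
(Approximate Maximum Likelihood) Let $M$ be any positive definite matrix, with condition number $\kappa$. In time $\mathrm{poly}(n,\kappa,1/\eta)$ we can find $\hat\Sigma\in\M$ such that, with probability at least $1/2$,
\[
\KL(M\|\hat\Sigma)\le C\kappa^2(\log n)^{17}\inf_{\Sigma\in\M}\KL(M\|\Sigma)+\eta .
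\]
\end{theorem}
\textit{Proof Outline.} The divergence is comparable to the squared Frobenius distance except in two situations. The optimal model may have very large eigenvalues, and we remove them by conditioning on a few nodes. The output of Theorem \ref{thm:lp} may have very small eigenvalues, and we remove them by adding noise to a few variables. Both operations stay inside $\M$. See Appendix \ref{app:kl}.

\section{Examples and Illustrations}\label{sec:ex}
\subsection{Example for Theorem \ref{thm:max}}
Take the Markov chain $\Sigma_{ij}=2^{-|i-j|}$ and let $M_{ij}=\max(\Sigma_{ij},\epsilon)$, where $\epsilon=2^{-2m}$ and $n>4m$. Then $\|M-\Sigma\|_\infty\le\epsilon$. On the nodes $1,\,m+1,\,2m+1,\,n$, the three pairings have total distances $4m$, $3m$ and $3m$ under $-\log_2M_{ij}$. In a tree metric the two largest of these sums are equal, so every tree metric errs by at least $m/4$. A guarantee stated in terms of distances then allows each correlation to be wrong by a factor $\epsilon^{1/8}$. Theorem \ref{thm:max} gives additive error $\mathcal{O}(\epsilon)$.

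{\bf Chow-Liu}. Let each of $n\ge3$ variables be the same standard Gaussian plus its own unit noise, so that all correlations are $1/2$. Any fully observed tree has two adjacent edges, and $0.6^2<0.4$. Hence it errs by more than $0.1$ on some pair, although $\OPT_\infty=0$.

\subsection{Example for Theorem \ref{thm:lp}}
In the Markov chain, let $a$ be the first column. Equation \eqref{eq:F} is exact with $h_i=4^{i-1}$, but then $b_i=2^{i-1}$ and errors in $a$ explode. If $a$ is the middle column and the parts are the middle node and its two sides, then $h_i=1$ and $\|b\|_p\le3$.

In the second example, a column multiplied by $\omega$ gives $b_i=1/\omega$ for all $i$. So we need $\omega\approx n^{1/p}$. The random rescaling gives this weight to a few random columns, whose errors are typically of average size.

\section{Algorithm}\label{sec:alg}
Both algorithms fit a tree matrix to the absolute values of the entries, and restore the signs at the end. Both proceed as follows:
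\begin{enumerate}
\setlength\itemsep{0em}
\item Choose a pivot $u$, a partition of the indices, and an ultrametric on the parts.
\item Solve each part recursively, together with a copy of $u$. We call this copy an \emph{anchor}.
\item Join the solutions using \textsc{Glue}.
\end{enumerate}

\subsection{Algorithm to join subtrees - \textsc{Glue}}
The input is a partition of a set $V$, and an ultrametric $U$ on $V$ such that $U_{ij}$ depends only on the parts containing $i$ and $j$. Each part $S$ comes with a tree matrix $R^S$ on $S\cup\{o\}$, where $o$ is an extra index, and with a number $\lambda_S\ge0$. Put $g_i=\lambda_SR^S_{io}$ for $i\in S$. The output is
\begin{equation}\label{eq:glue}
\hat R_{ij}=\begin{cases}U_{ij}g_ig_j&\text{if $i,j$ lie in different parts},\\
\max(R^S_{ij},\,U_{ij}g_ig_j)&\text{if $i,j\in S$}.\end{cases}
\end{equation}
Appendix \ref{app:glue} shows that $\hat R$ is always a tree matrix. For a singleton $S=\{i\}$, any values $R^S_{ii}>0$ and $R^S_{io}\ge0$ are allowed, because $R^S_{oo}$ can be taken large.

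\subsection{Algorithm for the largest error - \textsc{FitMax}}
Let $\delta=2\epsilon$, $A=(|M|-\epsilon)_+$ and $\bar A_{ij}=\min(1,A_{ij}+\delta)$. The function \textsc{FitMax}$(G,u,s)$ takes a set $G$ with $|G|\ge2$, a pivot $u\in G$ and an anchor $s\notin G$. It returns a tree matrix on $V=G\cup\{s\}$. The first call has $G=[n]$, $u=1$ and no anchor.
\begin{enumerate}
\setlength\itemsep{0em}
\item Put $a_i=\bar A_{ui}$. Let $U$ be the smallest ultrametric on $V$ with $U_{ij}\ge\max(1,A_{ij}/(a_ia_j))$. Its entries are the bottleneck values of the best walks for these weights.
\item Partition $G\setminus\{u\}$ greedily. Take the remaining index $v$ with the largest $a_v$, called the \emph{leader}. Form a part from $v$ and all remaining $j$ with $U_{vj}>3/a_v$, and give its members the height $h_j=3/a_v$.
\item Add the part $\{u\}$ with $h_u=1$. Add the part $\{s\}$ with $h_s=1/(2a_s)$ if $a_s\ge2\delta$, and $h_s=0$ otherwise.
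\item For a singleton part take $R^S_{ii}=1$ and $R^S_{io}=a_i$. For any other part, with leader $v$, take $R^S=\textsc{FitMax}(S,v,u)$, with $u$ in the role of $o$.
\item Return the output of \textsc{Glue} for $\bar U_{ij}=\min(U_{ij},h_i,h_j)$ and $\lambda_S=1$.
\end{enumerate}
At the end, rescale the result to unit diagonal. Then multiply entry $ij$ by $\xi_i\xi_j$, where $\xi\in\{\pm1\}^n$ satisfies $\xi_i\xi_j=\mathrm{sign}(M_{ij})$ whenever $|M_{ij}|>\epsilon$.

\subsection{Algorithm to find a balanced partition - \textsc{FindSplit}}\label{sec:split}
For Theorem \ref{thm:lp}, let $1/\gamma$ be an integer of order $Cn^{12}/\eta$, and set
\[
A=|M|+\gamma I,\qquad \Gamma=2n^4,\qquad H=2\lfloor\log_{3/2}n\rfloor+2,\qquad L=\ln(4nH),\qquad K=150H^2 .
\]
For every $i\in[n]$ and every depth $0\le\ell<H$, draw $\omega_{i,\ell}\ge1$ independently, with $\omega_{i,\ell}^p=\min(n,L/\chi)$ and $\chi$ uniform on $(0,1)$.

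An \emph{instance} consists of a set $V\subseteq[n]$, a set $P\subset V$ of at most two anchors, and weights $w_i$. The other indices are \emph{ordinary}. They have weight $1$, and their number is denoted by $k$. The data of the instance are $B_{ij}=w_iw_jA_{ij}$, except that $B_{ss}=\Gamma$ for $s\in P$. Let $Z=P$ if $|P|=2$, and $Z=V$ otherwise. For a pivot $u\in V$ in an instance at depth $\ell$, put
\[
a_i=\omega B_{ui},\qquad\text{where}\qquad
(\omega,c)=\begin{cases}(\omega_{u,\ell},\ 1/2)&\text{if $u$ is ordinary},\\ (1,\ 1)&\text{if $u\in P$}.\end{cases}
\]

\begin{definition}
An \textbf{$(\alpha,\Lambda)$-split} with pivot $u$ is a partition of $V$, with heights $h_i\in\{0,\gamma,2\gamma,\dots,1/\gamma\}$ that are constant on parts, such that the following hold for $b_i=h_ia_i$.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(S1)] $\{u\}$ is a part, and no part contains two anchors.
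\item[(S2)] Every part that meets $Z$ has at most $\alpha k$ ordinary indices.
\item[(S3)] $b_s\le c$ for all $s\in P$.
\item[(S4)] $\|b\|_p\le\Lambda$.
\end{enumerate}
With $F$ as in Equation \eqref{eq:F}, let $\rho_{ij}=|F_{ij}-B_{ij}|$ if $i,j$ lie in different parts, and $\rho_{ij}=(F_{ij}-B_{ij})_+$ otherwise. The \textbf{cost} of the split is $\|\rho\|_p$.
\end{definition}

For each $u\in V$, \textsc{FindSplit} solves a relaxation of the search for a $(1/2,12)$-split. For each possible height $\tau$ there are variables $y_i^\tau,z_{ij}^\tau\in[0,1]$. The first stands for $h_i\le\tau$. The second stands for the event that $i,j$ lie in different parts and $\min(h_i,h_j)\le\tau$. We require that both be non-decreasing in $\tau$, that $y_i^{1/\gamma}=1$, that each $z^\tau$ be a pseudometric with $z^\tau_{ij}\ge|y_i^\tau-y_j^\tau|$, and that
\begin{align}
&z_{ij}^\tau\ge y_i^\tau&&\text{whenever (S1) keeps $i$ and $j$ apart},\label{lp1}\\
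&\textstyle\sum_{j\in V\setminus P}(y_i^\tau-z_{ij}^\tau)_+\le y_i^\tau k/2&&\text{for }i\in Z,\label{lp2}\\
&y_s^\tau=1&&\text{for $s\in P$ with }(\tau+\gamma)a_s>c,\label{lp3}\\
&\textstyle\sum_{i,\tau}a_i^p\big((\tau+\gamma)^p-\tau^p\big)(1-y_i^\tau)\le12^p.\label{lp4}
\end{align}
Let $f^+_{ij}(\tau)=(\tau a_ia_j-B_{ij})_+^p$ and $f^-_{ij}(\tau)=(B_{ij}-\tau a_ia_j)_+^p$, with the convention $f^-_{ij}(1/\gamma+\gamma)=0$. The objective to be minimized is
\begin{equation}\label{eq:obj}
\sum_{i,j,\tau}\big(f^+_{ij}(\tau+\gamma)-f^+_{ij}(\tau)\big)(1-y_i^\tau-y_j^\tau)_+\;+\;\sum_{i,j}v_{ij},
\qquad v_{ij}=\sum_\tau\big(f^-_{ij}(\tau)-f^-_{ij}(\tau+\gamma)\big)z_{ij}^\tau .
\end{equation}
With auxiliary variables for the positive parts, this is a linear program. Let $\Val$ be its value.

To round, go through $\tau$ in increasing order, and let $W$ be the set of unassigned indices. While some $i\in W$ has $y_i^\tau\ge1/3$, choose a ball $S=\{j\in W:z^\tau_{ij}\le r\}$ with $0\le r\le1/27$ and
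\begin{equation}\label{eq:ball}
\sum_{j\in S,\ l\in W\setminus S}f^-_{jl}(\tau)\le27\ln(n+1)\Big(\frac{\Val}{n}+\sum_{j\in S,\ l\in W}v_{jl}\Big).
\end{equation}
Make $S$ a part of height $\tau$. \textsc{FindSplit} returns the cheapest result over all pivots $u$.

\subsection{Complete Algorithm - \textsc{FitTree}}
\textsc{FitTree} takes an instance and returns a tree matrix on $V$. The first call has $V=[n]$, $P=\emptyset$ and depth $0$.
\begin{enumerate}
\setlength\itemsep{0em}
\item Call \textsc{FindSplit} to get a pivot $u$, a partition and heights.
\item For a singleton part take $R^S_{ii}=B_{ii}$ and $R^S_{io}=a_i$. For any other part, let $R^S$ be the output of \textsc{FitTree} on $S\cup\{u\}$, with anchors $(P\cap S)\cup\{u\}$ and with $w_u$ multiplied by $\omega$. Here $u$ plays the role of $o$, and its data column on $S$ is $a_S$.
\item Put $\hat a_i=R^S_{io}$ for $i\in S$, and
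\[
\lambda_S=\begin{cases}0&\text{if }\|\hat a_S-a_S\|_p>K\|a_S\|_p,\\
c/(h_s\hat a_s)&\text{otherwise, if $S$ contains $s\in P$ with }h_s\hat a_s>c,\\ 1&\text{otherwise}.\end{cases}
\]
\item Return the output of \textsc{Glue} for $U_{ij}=\min(h_i,h_j)$ and these $\lambda_S$.
\end{enumerate}
At the end, multiply entry $ij$ by $\xi_i\xi_j$. The signs $\xi$ approximately minimize the total weight $|M_{ij}|^p$ of the violated equations $\xi_i\xi_j=\mathrm{sign}(M_{ij})$. A polynomial time $\mathcal{O}(\log n)$ approximation for this problem, known as 2CNF$\equiv$ deletion, is given in \cite{gvy}.

\begin{thebibliography}{99}
\setlength\itemsep{0em}
\bibitem{agarwala} R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{ac} N. Ailon and M. Charikar. Fitting tree metrics: hierarchical clustering and phylogeny. \emph{SIAM J. Comput.}, 40, 2011.
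\bibitem{toptrees} S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. \emph{ACM Trans. Algorithms}, 1, 2005.
\bibitem{ako} A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.
\bibitem{clpp} E. Boix-Adser\`a, G. Bresler, and F. Koehler. Chow-Liu++: optimal prediction-centric learning of tree Ising models. In \emph{FOCS}, 2021.
\bibitem{bk} G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. \emph{Ann. Statist.}, 48, 2020.
\bibitem{cgz} M. Casanellas, M. Garrote-L\'opez, and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472.
\bibitem{choi} M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. \emph{JMLR}, 12, 2011.
\bibitem{choo} D. Choo, Y. Dagan, C. Daskalakis, and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
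\bibitem{chowliu} C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14, 1968.
\bibitem{cdkpt} V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In \emph{FOCS}, 2021.
\bibitem{cgg} M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. \emph{SIAM J. Comput.}, 31, 2001.
\bibitem{dmr} C. Daskalakis, E. Mossel, and S. Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.}, 25, 2011.
\bibitem{enrs} G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{fkw} M. Farach, S. Kannan, and T. Warnow. A robust model for finding optimal evolutionary trees. \emph{Algorithmica}, 13, 1995.
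\bibitem{gvy} N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.}, 25, 1996.
\bibitem{khc} A. Katiyar, J. Hoffmann, and C. Caramanis. Robust estimation of tree structured Gaussian graphical model. arXiv:1901.08770.
\bibitem{ksc} A. Katiyar, V. Shah, and C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601.
\bibitem{sga} A. Tandon, A. H. J. Yuan, and V. Y. F. Tan. SGA: a robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917.
\bibitem{zahin} A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690.
\bibitem{zhangtan} F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. arXiv:2106.00885.
\bibitem{zwiernik} P. Zwiernik. Latent tree models. arXiv:1708.00847.
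\end{thebibliography}

\appendix
\section{Proof of Correctness of \textsc{Glue}}\label{app:glue}
The first lemma is the Farris transform in multiplicative form.
\begin{lemma}\label{lem:farris}
(a) If $U$ is ultrametric and $g\ge0$, then $(U_{ij}g_ig_j)$ is a tree matrix.

(b) Let $R$ be a tree matrix, $o$ one of its indices, and $V^+=\{i:R_{io}>0\}$. Then $R_{ij}/(R_{io}R_{jo})$ is ultrametric on $V^+$, and $R$ vanishes between $V^+$ and its complement.
\end{lemma}
\begin{proof}
(a) Indices with $U_{ii}=0$ have zero rows and can be ignored. The classes of the relations $U_{ij}\ge t$, for $t>0$, form a rooted forest. In it, $i$ sits at level $U_{ii}$ and meets $j$ at level $U_{ij}$. Give an edge between levels $t<t'$ the length $\frac12\ln(t'/t)$. Then $e^{-d(x_i,x_j)}=U_{ij}/\sqrt{U_{ii}U_{jj}}$, and we take $\sigma_i=g_i\sqrt{U_{ii}}$.

(b) The set $V^+$ is empty if $\sigma_o=0$. Otherwise it consists of the indices in the component of $x_o$ with $\sigma_i>0$. Root this component at $x_o$, and let $x_i\wedge x_j$ be the lowest common ancestor. Then
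\begin{equation}\label{eq:farris}
\frac{R_{ij}}{R_{io}R_{jo}}=\sigma_o^{-2}\,e^{2d(x_o,\,x_i\wedge x_j)},
\end{equation}
which is ultrametric.
\end{proof}

\begin{lemma}\label{lem:glue}
The matrix in Equation \eqref{eq:glue} is a tree matrix.
\end{lemma}
\begin{proof}
On the support of $g$, write $\hat R_{ij}=\hat U_{ij}g_ig_j$. Between parts, $\hat U=U$. Within a part $S$, $\hat U=\max(U^S,t_S)$. Here $t_S$ is the value of $U$ on $S\times S$, and $U^S_{ij}=R^S_{ij}/(g_ig_j)$ is ultrametric by Lemma \ref{lem:farris}(b).

Fix $t>0$ and consider the relation $\hat U_{ij}\ge t$. On the union of the parts with $t_S\ge t$, it coincides with $U_{ij}\ge t$. A part with $t_S<t$ is related to nothing outside itself, and inside it the relation is $U^S_{ij}\ge t$. So the relation is transitive for every $t$, and $\hat U$ is ultrametric. By Lemma \ref{lem:farris}(a), $\hat R$ is a tree matrix on the support of $g$. By Lemma \ref{lem:farris}(b), the whole of $\hat R$ is the direct sum of this matrix and principal submatrices of the $R^S$.
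\end{proof}

\section{Proof of Theorem \ref{thm:max}}\label{app:max}
Let $R=|\Sigma|$. This is a tree matrix with unit diagonal, and
\[
R-\delta\le A\le R\le\bar A\le R+\delta,\qquad \delta\le\bar A\le1 .
\]
We prove by induction on $|G|$ that every call returns a tree matrix $\hat R$ with
\begin{equation}\label{eq:ind}
|\hat R_{sj}-\bar A_{sj}|\le6\delta\quad(j\in G),\qquad|\hat R_{ij}-R_{ij}|\le150\delta\quad(i,j\in G).
\end{equation}

\subsection{Properties of one call}
Since $a_u=1$ and $A_{uj}\le a_j$, we have $U_{uj}=1$ for all $j$. Next we claim that
\begin{equation}\label{eq:star}
U_{ij}R_{ui}R_{uj}\le R_{ij}\qquad(i,j\in V).
\end{equation}
If $U_{ij}=1$, this is the triangle inequality for $d$. Suppose $U_{ij}>1$ and $R_{ui}>0$. There is a walk from $i$ to $j$ whose steps $kl$ satisfy $A_{kl}/(a_ka_l)\ge U_{ij}$. Each step has $R_{kl}>0$, so $R_{uk}>0$ along the walk, and $R_{kl}/(R_{uk}R_{ul})\ge U_{ij}$. Lemma \ref{lem:farris}(b) now gives \eqref{eq:star}.

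Let $S$ be a non-singleton part with leader $v$. Then $U>h_v$ on all of $S\times S$, including the diagonal, so $\bar U=h_v$ there. The matrix $\bar U$ is a minimum of two ultrametrics and hence is ultrametric. No entry in a row of $S$ exceeds $h_v$, so these rows of $\bar U$ are all equal. Thus Lemma \ref{lem:glue} applies, and the output is a tree matrix.

For $j\in S$ we have $R_{uj}\le a_j\le a_v$. So \eqref{eq:star} gives $R_{vj}\ge3R_{uj}(a_v-\delta)/a_v\ge3(R_{uj}-\delta)$. In the notation of the recursive call, this shows that every call with an anchor satisfies
\begin{equation}\label{eq:inv}
\bar A_{sj}\le a_s\qquad\text{and}\qquad R_{uj}\ge2(R_{sj}-\delta)\qquad(j\in G).
\end{equation}

Put $F_{ij}=\bar U_{ij}a_ia_j$. From $a_ia_j\le R_{ui}R_{uj}+\delta(a_i+a_j)$ and \eqref{eq:star},
\begin{equation}\label{eq:upper}
F_{ij}\le R_{ij}+\delta\,\bar U_{ij}(a_i+a_j).
\end{equation}
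By the induction hypothesis, the vector $g$ used by \textsc{Glue} has $|g_i-a_i|\le6\delta$ for all $i$. Also $g_s=a_s$.

\subsection{Entries in the row of the anchor}
If $a_s<2\delta$, then $\hat R_{sj}=0$ and $\bar A_{sj}<2\delta$, so we are done. Otherwise \eqref{eq:inv} gives $R_{sj}\le a_s\le2R_{su}$. Let $U'_j=\min(U_{sj},h_s)$. By \eqref{eq:star},
\[
U'_ja_j\le U_{sj}R_{uj}+h_s\delta\le2+\tfrac14\qquad(j\in G).
\]
It follows that $U'_j\le h_j$. This is clear for $j=u$. If it failed for some $j$ with leader $v$, ultrametricity would give $U'_v>h_v=3/a_v$, contradicting the display. Hence $\bar U_{sj}=U'_j$.

Now \eqref{eq:upper} gives $F_{sj}\le R_{sj}+3\delta$, and \eqref{eq:inv} gives $F_{sj}\ge\min(A_{sj},a_j/2)\ge R_{sj}-\delta$. So $|F_{sj}-\bar A_{sj}|\le3\delta$. Finally,
\[
|\hat R_{sj}-F_{sj}|=\bar U_{sj}a_s|g_j-a_j|\le\tfrac12\cdot6\delta .
\]
This proves the first bound in \eqref{eq:ind}.

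\subsection{The remaining entries}
Let $i,j\in G$. We have $\bar U_{ij}a_i\le h_ia_i\le3$, and likewise for $j$. So $F_{ij}\le R_{ij}+6\delta$ by \eqref{eq:upper}. Since $a_j\ge\delta$, we have $g_j\le7a_j$, and therefore
\[
|\bar U_{ij}g_ig_j-F_{ij}|\le6\delta\,\bar U_{ij}(g_j+a_i)\le144\delta .
\]
Thus $\bar U_{ij}g_ig_j\le R_{ij}+150\delta$. Together with the induction hypothesis, this settles the pairs within a part.

For $i,j$ in different parts, we claim that $U_{ij}\le\min(h_i,h_j)$. This is clear if one of them is $u$. Otherwise, say the part of $i$ was formed first, so that $h_i\le h_j$. If $U_{ij}>h_i$, then $j$ would have joined that part. Hence $F_{ij}=U_{ij}a_ia_j\ge A_{ij}\ge R_{ij}-\delta$, which completes the induction.

The final diagonal entries lie in $[1,1+150\delta]$. Rescaled entries are at most $1$, so rescaling changes each entry by at most $150\delta$. The signs $\xi$ exist, because the signs of the $\sigma_i$ are a solution. An entry can receive the wrong sign only if $|M_{ij}|\le\epsilon$, and then $R_{ij}\le2\epsilon$. The total error is at most $300\delta+4\epsilon=604\epsilon$.

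\subsection{Running Time Analysis}
One call takes $\mathcal{O}(n^2)$ operations, with $U$ read from a maximum spanning tree. Each index is a pivot at most once, so the total is $\mathcal{O}(n^3)$.\qed

\section{Proof of Theorem \ref{thm:lp}}\label{app:lp}
In this appendix $\|\cdot\|=\|\cdot\|_p$. We use repeatedly that the norm of an outer product is the product of the norms.

Take a nearly optimal $\Sigma$ and perturb $|\Sigma|$ slightly. This gives a tree matrix $R$ with positive entries such that $E=A-R$ has $\|E\|\le\OPT_p+2n\gamma$. Since $\OPT_p\le n^2$, the entries of $R$ are at most $2n^2$.

We record three facts about the recursion. They use (S1) and (S2) with $\alpha=2/3$, which are established in Part (ii).
\begin{itemize}
\setlength\itemsep{0em}
\item An instance has $k\ge1$, and $k\ge2$ unless it has two anchors. So the partition into singletons of height $0$ is a split, and the linear programs are feasible.
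\item A child either has at most $2k/3$ ordinary indices, or has a single anchor, in which case its own children do. So all depths are less than $H$.
\item Two instances at the same depth share at most one index and have disjoint ordinary sets. So there are at most $n$ instances at each depth.
\end{itemize}

Let $\bar\omega_i=\max_\ell\omega_{i,\ell}$. A weight is increased only once, so $w_i\le\bar\omega_i\le n$. For an instance, define $B^*_{ij}=w_iw_jR_{ij}$, except that $B^*_{ss}=\Gamma$ for anchors. Since $\Gamma\ge w_s^2R_{ss}$, this is a tree matrix with positive entries. Define $\nu$ by
\[
\nu^p=\sum_{i\ne j\in V}(\bar\omega_i\bar\omega_j|E_{ij}|)^p+\sum_{i\in V\setminus P}(\bar\omega_i|E_{ii}|)^p .
\]
Then $\|B-B^*\|\le\nu$. For every pivot, the vector $a^*_i=\omega B^*_{ui}$ also satisfies $\|a-a^*\|\le\nu$. By the third fact, the sum of $\nu^p$ over the instances at one depth is at most $\nu_0^p$, where $\nu_0$ belongs to the first call.

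\subsection{Proof of Part (i) - A cheap split exists}
\begin{lemma}\label{lem:exist}
Condition on the random numbers of all depths less than $\ell$, and fix an instance at depth $\ell$. With probability at least $1-e^{-L}$, it has a $(1/2,12)$-split of cost at most $C\nu+n^2\Gamma^2\gamma$.
\end{lemma}
\begin{proof}
\emph{Choice of a center.} Represent $B^*$ on a tree as in Equation \eqref{eq:model}. If $|P|\le1$, let $x$ be a centroid for the ordinary indices. If $|P|=2$, project the ordinary indices onto the path between the anchors, and let $x$ be a median of the projections. Then move every index to its own new leaf, attached by an edge of length zero. After $x$ is deleted, no component has two anchors, and every component that meets $Z$ has at most $k/2$ ordinary indices.

\emph{Choice of a pivot.} Let $\phi_i=\sigma_ie^{-d(x_i,x)}$ and $m=\|\phi_{V\setminus P}\|$. If some anchor has $\phi_s\ge m/4$, let $u$ be the anchor with the largest $\phi_s$. Otherwise let $u$ be an ordinary index with $\omega_{u,\ell}\phi_u\ge m/2$.

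To see that such an index is likely to exist, put $\mu_i=(\phi_i/m)^p$. The ordinary indices with $\mu_i\ge1/(2n)$ have total $\mu_i$ at least $1/2$. Independently, each of them has $\omega_{i,\ell}^p\mu_i\ge1/2$ with probability $\min(1,2L\mu_i)$. So all of them fail with probability at most $e^{-L}$.

In both cases, $b^*_i=\phi_i/(\omega\phi_u)$ satisfies $\|b^*\|\le6$, and $b^*_s\le c$ for $s\in P$.

\emph{The ideal split.} Delete the nodes of the path from $x_u$ to $x$. The parts are $\{u\}$ and the index sets of the remaining components. They satisfy (S1) and (S2). Let $\pi_i$ be the projection of $x_i$ onto the path, and put
\[
h^*_i=(\omega\sigma_u)^{-2}e^{2d(x_u,\pi_i)},\qquad F^*_{ij}=\min(h_i^*,h_j^*)a_i^*a_j^* .
\]
By \eqref{eq:farris}, $F^*_{ij}=B^*_{ij}$ between parts and $F^*_{ij}\le B^*_{ij}$ within parts. Moreover,
\[
h_i^*a_i^*=\frac{\sigma_i}{\omega\sigma_u}\,e^{d(x_u,\pi_i)-d(\pi_i,x_i)}=b_i^* .
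\]

\emph{Passing from $a^*$ to $a$.} Let $q=a-a^*$. We lower the heights to $h_i=\theta_ih_i^*$, with $\theta$ constant on parts. On a part with $\|q_S\|>\|a_S^*\|$, put $\theta=0$. On any other part that contains an anchor $s$ with $h^*_sa_s>c$, put $\theta=c/(h_s^*a_s)$. Elsewhere put $\theta=1$. Then (S3) holds, and $\|b\|\le2\|b^*\|\le12$.

Let $r_i=(1-\theta_i)a_i^*$. On parts of the first kind, $\|r_S\|\le\|q_S\|$. On parts of the second kind, $1-\theta\le h_s^*|q_s|/c$, so $\|r_S\|\le\|b^*\||q_s|/c\le12|q_s|$. Thus $\|r\|\le12\nu$. Changing first the vector $a$ and then the heights, we get
\[
|F_{ij}-F^*_{ij}|\le b_i|q_j|+|q_i|b_j^*+\big(1-\min(\theta_i,\theta_j)\big)F^*_{ij}
\le b_i|q_j|+|q_i|b_j^*+r_ib_j^*+b_i^*r_j .
\]
Since $\rho\le|F-F^*|+|B^*-B|$, the cost is at most $C\nu$.

Finally, round each height down to the largest allowed value not exceeding it. This preserves (S3) and (S4). If $\min(h_i,h_j)\le1/\gamma$, then $F_{ij}$ changes by at most $\gamma a_ia_j\le\gamma\Gamma^2$. Otherwise $F_{ij}=b_ib_j/\max(h_i,h_j)\le144\gamma\le\gamma\Gamma^2$ before rounding, and the same bound holds.
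\end{proof}

\subsection{Proof of Part (ii) - \textsc{FindSplit} finds a cheap split}
\begin{lemma}\label{lem:round}
\textsc{FindSplit} returns a $(2/3,18)$-split. Its cost is at most $C(\log n)^{1/p}$ times the cost of any $(1/2,12)$-split.
\end{lemma}
\begin{proof}
The indicator variables of a $(1/2,12)$-split are feasible. In particular, $z^\tau$ is the pseudometric of the partition in which all parts of height above $\tau$ are merged. The sums in \eqref{eq:obj} telescope to the $p$th power of the cost. So it suffices to show that, for each pivot, rounding gives a $(2/3,18)$-split with $\|\rho\|^p\le C\Val\log n$.

\emph{The radius exists.} Let $\mathrm{cut}(r)$ be the left side of \eqref{eq:ball}, and let $\Phi(r)=\Val/n+\int_0^r\mathrm{cut}$. A pair $jl$ is cut on an interval of radii of length at most $z^\tau_{jl}$. Since $z$ is non-decreasing in $\tau$, we have $f^-_{jl}(\tau)z^\tau_{jl}\le v_{jl}$. Hence $\Phi(r)$ is at most the bracket in \eqref{eq:ball}, which is at most $(n+1)\Val/n$. If \eqref{eq:ball} failed for all $r\le1/27$, then $\Phi'>27\ln(n+1)\Phi$ there. This would give $\Phi(1/27)>(n+1)\Val/n$, a contradiction.

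\emph{The conditions hold.} All members of a ball have $y_j^\tau\ge8/27$, and their mutual distances are at most $2/27$. So \eqref{lp1} gives (S1). For two members $j,l$ we have $y_j^\tau-z_{jl}^\tau\ge\frac34y_j^\tau$, so \eqref{lp2} gives (S2) with $\alpha=2/3$. By \eqref{lp3}, an anchor is assigned no later than the last height $\tau$ with $\tau a_s\le c$, which gives (S3). If $h_i>\tau$, then $y_i^\tau<1/3$. So \eqref{lp4} gives $\|b\|^p\le\frac32\cdot12^p$, and (S4) follows.

\emph{The cost is small.} If $\min(h_i,h_j)>\tau$, then $1-y_i^\tau-y_j^\tau>1/3$. So the terms $f^+$ contribute at most $3\Val$. A term $f^-$ is incurred when the first index of a separated pair is assigned. There are at most $n$ balls, and each $v_{jl}$ appears on the right of \eqref{eq:ball} at most once. Counting both orders of each pair, these terms contribute at most $108\ln(n+1)\Val$.
\end{proof}

\subsection{Proof of Part (iii) - The errors add up}
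\begin{lemma}\label{lem:add}
Suppose that at every depth, the vector of the costs of the chosen splits has norm at most $\Delta$. Then the output $\hat R$ of the first call satisfies $\|\hat R-A\|\le CH^5\Delta$.
\end{lemma}
\begin{proof}
For an instance, let $\mathcal{E}$ be its output minus its data $B$. We track three errors, indexed by the number of anchors involved:
\[
e_0=\big\|(\mathcal{E}_{ij})_{i,j\in V\setminus P}\big\|,\qquad
e_1=\Big\|\big(\max_{s\in P}|\mathcal{E}_{is}|\big)_{i\in V\setminus P}\Big\|,\qquad
e_2=|\mathcal{E}_{st}|\ \text{ for }P=\{s,t\}.
\]
An error is $0$ if there are too few anchors to define it. Let $e_0',e_1',e_2'$ be the norms of the vectors of these errors over the children. Put $q=\hat a-a$, which vanishes on singleton parts. Then $\|q_P\|\le e_2'$ and $\|q\|\le e_1'+e_2'$.

\emph{The effect of $\lambda_S$.} Let $\tilde q=g-a$ and $\tilde b_i=h_ig_i$. The choice of $\lambda_S$ gives
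\[
\|\tilde b\|\le18(K+1),\qquad\tilde b_s\le c\quad(s\in P).
\]
On a part with $\lambda_S=0$, we have $\|\tilde q_S\|=\|a_S\|\le\|q_S\|/K$. On a part with $0<\lambda_S<1$ and anchor $s$, (S3) gives $a_s\le g_s\le\hat a_s$, so $|\tilde q_s|\le|q_s|$. The other coordinates of this part have $\tilde q_i=\lambda_Sq_i-(1-\lambda_S)a_i$. Here $1-\lambda_S\le h_s|q_s|/c$, so $(1-\lambda_S)\|a_S\|\le36|q_s|$. Altogether, $|\tilde q_i|\le|q_i|+r_i$ for a vector $r\ge0$, and
\begin{equation}\label{eq:r}
\|r\|\le36e_2'+\|q\|/K,\qquad\max_{s\in P}|\tilde q_s|\le e_2'+\|q\|/K .
\end{equation}

\emph{One step.} Let $\mathcal{E}'_{ij}$ be the error of the child if $i,j$ lie in the same non-singleton part, and $0$ otherwise. Since $g_ig_j-a_ia_j=\tilde q_ig_j+a_i\tilde q_j$, Equation \eqref{eq:glue} gives
\begin{equation}\label{eq:step}
|\mathcal{E}_{ij}|\le\max\big(|\mathcal{E}'_{ij}|,\ \rho_{ij}+|\tilde q_i|\tilde b_j+b_i|\tilde q_j|\big).
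\end{equation}
Two anchors lie in different parts, so $e_2\le\|\rho\|+c(|\tilde q_s|+|\tilde q_t|)$. Either $c=1/2$, or one of the anchors is the pivot and has $\tilde q_u=0$. In both cases \eqref{eq:r} gives
\begin{equation}\label{eq:e2}
e_2\le e_2'+\|\rho\|+(e_1'+e_2')/K .
\end{equation}
For an ordinary $i$ and an anchor $s$, we use $\tilde b_s\le1$ in \eqref{eq:step} to get
\[
|\mathcal{E}_{is}|\le\max(|\mathcal{E}'_{is}|,|q_i|)+r_i+\rho_{is}+b_i|\tilde q_s| .
\]
The first term is at most the largest error between $i$ and an anchor of its child instance. Hence
\begin{equation}\label{eq:e1}
e_1\le e_1'+\|\rho\|+54e_2'+19(e_1'+e_2')/K .
\end{equation}
For two ordinary indices, \eqref{eq:step} gives
\begin{equation}\label{eq:e0}
e_0\le e_0'+\|\rho\|+(\|\tilde b\|+\|b\|)\|\tilde q\|\le e_0'+\|\rho\|+CK(e_1'+e_2').
\end{equation}

\emph{All steps.} By Minkowski's inequality, \eqref{eq:e2}--\eqref{eq:e0} remain true when each error is replaced by its norm over all instances at one depth, and $\|\rho\|$ by $\Delta$. Let $\bar e_1,\bar e_2$ be the largest of these norms over the depths, and let $\bar e=\bar e_1+\bar e_2$. Summing over at most $H$ depths,
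\[
\bar e_2\le H(\Delta+\bar e/K),\qquad\bar e_1\le H(\Delta+54\bar e_2+19\bar e/K).
\]
So $\bar e\le56H^2\Delta+74H^2\bar e/K$. As $K=150H^2$, this gives $\bar e\le112H^2\Delta$. Summing \eqref{eq:e0} now bounds the error of the first call by $H(\Delta+CK\bar e)\le CH^5\Delta$.
\end{proof}

\subsection{Completing the proof}
With probability at least $1-nHe^{-L}=3/4$, Lemma \ref{lem:exist} succeeds for every instance. Lemma \ref{lem:round} then allows $\Delta=C(\log n)^{1/p}(\nu_0+n^3\Gamma^2\gamma)$.

The $\bar\omega_i$ are independent, and $\mathbb{E}\,\bar\omega_i^p\le HL(1+\ln n)\le C\log^3n$. So $\mathbb{E}\,\nu_0^p\le C\|E\|^p\log^6n$. By Markov's inequality, $\nu_0\le C(\log n)^{6/p}\|E\|$ with probability at least $3/4$. When both events hold, Lemma \ref{lem:add} and the choice of $\gamma$ give
\[
\big\|\hat R-|M|\big\|\le C(\log n)^{5+7/p}\,\OPT_p+\eta .
\]

For any $\Sigma\in\M$, the signs of its $\sigma_i$ violate the equation for $ij$ only if $|M_{ij}|\le|M_{ij}-\Sigma_{ij}|$. So the signs $\xi$ that we compute violate a total weight of at most $C\,\OPT_p^p\log n$. Hence the matrix $(\xi_i\xi_j|M_{ij}|)$ is within $C(\log n)^{1/p}\OPT_p$ of $M$. The stated bound for $\hat\Sigma=(\xi_i\xi_j\hat R_{ij})$ follows, and $\hat\Sigma\in\M$ by Lemma \ref{lem:glue}.

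\subsection{Running Time Analysis}
There are at most $nH$ instances. Each solves at most $n$ linear programs of size $\mathrm{poly}(n,1/\gamma)$, and each ball is found by trying at most $n$ radii.\qed

\section{Proof of Theorem \ref{thm:kl}}\label{app:kl}
Scale $M$ so that $\kappa^{-1}I\preceq M\preceq I$. Edges of length zero can be contracted, so we may assume that the process $X$ on the forest is nondegenerate.

\subsection{A small divergence gives a small Frobenius error}
Let $\Sigma\in\M$ have $\KL(M\|\Sigma)=\mathcal{D}<\infty$. We show that $\OPT_2^2\le C\mathcal{D}$. If $\mu_i$ are the eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$, then
\[
\mathcal{D}=\tfrac12\sum_i(\mu_i^{-1}-1+\ln\mu_i)\ge C^{-1}\sum_i\min\big(1,(\mu_i-1)^2\big).
\]
Replacing each $\mu_i$ by $\min(\mu_i,2)$ gives a matrix $\Sigma_0$ with $0\preceq\Sigma_0\preceq2I$ and $\|\Sigma_0-M\|_2^2\le C\mathcal{D}$. The rank $r$ of $\Sigma-\Sigma_0$ is at most $C\mathcal{D}$. In particular, $\Sigma$ has at most $r$ eigenvalues above $2$.

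Join the components of the forest to a new root by edges of correlation zero. Call a connected set of nodes \emph{large} if the covariance of the variables $Y_i$ it carries, given all nodes outside it, has an eigenvalue above $2$. Start with $Q=\{\text{root}\}$ and visit the other nodes, children before parents. At a node $v\notin Q$, let $T_v$ be the set of nodes reachable from $v$ by moving downward without meeting $Q$. If $T_v$ is large, add $v$ and its parent to $Q$.

The large sets found are distinct components of the tree with the added parents deleted. Given those parents, they are independent and each has an eigenvalue above $2$. Conditioning only decreases the covariance, so at most $r$ large sets are found.

Let $\Sigma'=\mathrm{Cov}(Y\mid X_Q)$. A conditioned Gaussian forest model is again a forest model, so $\Sigma'\in\M$. Every component of the tree with $Q$ deleted is a set $T_v$ that is not large, so $\Sigma'\preceq2I$. Also, $\Sigma-\Sigma'$ has rank at most $2r$. Thus $\Sigma'-\Sigma_0$ has rank at most $3r$ and operator norm at most $2$. It follows that $\|\Sigma'-M\|_2^2\le C\mathcal{D}$.

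\subsection{A small Frobenius error gives a small divergence}
Let $\tilde\Sigma\in\M$ be the output of Theorem \ref{thm:lp} for $p=2$, with additive error $\eta/(C\kappa)$. Put $\epsilon=\|\tilde\Sigma-M\|_2$, $t=1/(16\kappa)$ and $\Theta=(\tilde\Sigma+tI)^{-1}$. Let $J=\{i:\Theta_{ii}>1/(4t)\}$, and let $I_J$ be the diagonal indicator matrix of $J$. We output
\[
\hat\Sigma=\tilde\Sigma+2tI_J\in\M .
\]

Let $\Pi$ project onto the eigenvectors of $\tilde\Sigma$ with eigenvalue below $1/(2\kappa)$. On this subspace the quadratic form of $M-\tilde\Sigma$ is at least $1/(2\kappa)$, so $\mathrm{tr}\,\Pi\le4\kappa^2\epsilon^2$. Since $\Theta\preceq I/(8t)+\Pi/t$, every $i\in J$ has $\Pi_{ii}>1/8$. Hence $|J|\le32\kappa^2\epsilon^2$, and $\|\hat\Sigma-M\|_2\le2\epsilon$.

Next we bound $\hat\Sigma$ from below. After changing signs we may assume that all $\sigma_i\ge0$. The joint precision matrix of $X$ and the variables $Y_i+\mathcal{N}(0,t)$ is positive definite with non-positive off-diagonal entries. Schur complements keep this property, so $\Theta$ has it too. For every vector $x$, therefore,
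\[
x^T\Theta x\le2\sum_i\Theta_{ii}x_i^2-|x|^T\Theta|x|\le2\sum_i\Theta_{ii}x_i^2 .
\]
So $I_{J^c}\Theta I_{J^c}\preceq I/(2t)$, which is equivalent to $\Theta^{-1}\succeq2tI_{J^c}$. This says that $\hat\Sigma\succeq tI$.

Bounding the divergence by its symmetrized version,
\[
\KL(M\|\hat\Sigma)\le\tfrac12\mathrm{tr}\big(M^{-1}(\hat\Sigma-M)\hat\Sigma^{-1}(\hat\Sigma-M)\big)\le\frac{\kappa}{2t}\|\hat\Sigma-M\|_2^2\le32\kappa^2\epsilon^2 .
\]
With probability at least $1/2$, we have $\epsilon\le C(\log n)^{17/2}\OPT_2+\eta/(C\kappa)$. Together with $\OPT_2^2\le C\inf_{\Sigma\in\M}\KL(M\|\Sigma)$, this proves the theorem.\qed

\end{document}
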